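# SVRG for Nonsmooth Convex Finite Sums in Every Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of an average of $N$ nonsmooth convex functions from subgradients of its components, over an arbitrary convex domain and for an arbitrary norm. We show that the outer loop of SVRG converges linearly without smoothness, strong convexity or error bounds, once its inner step is replaced by a suitable online learner. Polylogarithmically many passes then reach accuracy $\sup_\gamma\gamma\min\{1,\mathrm{sfat}_\gamma/N\}+1/N$, where $\mathrm{sfat}$ is the sequential fat-shattering dimension of the problem. Stochastic methods have $\sqrt{\mathrm{sfat}_\gamma/N}$ in this formula. We prove a lower bound of the same form in every geometry, with the ordinary fat-shattering dimension. For symmetric domains of dimension at most $N$, both bounds are governed by the vector balancing constant. On the $\ell_1$-ball, with Euclidean-Lipschitz losses, the method needs $\tilde O(N+1/\epsilon)$ subgradients, which is optimal in high dimension for $\epsilon\le N^{-1/2}$.

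## 1 Introduction

This paper asks how many subgradients are needed to solve

$$\min_{x\in\mathbb R^d}\ \{P(x)\triangleq F(x)+R(x)\},\qquad F(x)=\frac1N\sum_{i=1}^Nf_i(x). \tag{1}$$

The components $f_i$ are convex, possibly nonsmooth, and available only through a first-order oracle. The convex regularizer $R$ is known.

Stochastic subgradient descent needs $O(\epsilon^{-2})$ calls on the Euclidean unit ball. In high dimension this is optimal even for $N=1$ (Nemirovski and Yudin, 1983). Cutting-plane methods need $O(Nd\log(1/\epsilon))$ calls, or fewer when each component involves few coordinates (Dong et al., 2022). Variance reduction gives large gains for smooth components (Johnson and Zhang, 2013; Allen-Zhu and Yuan, 2016). For nonsmooth components it gives $\tilde O(N+\sqrt N/\epsilon)$, provided that proximal mappings are available (Woodworth and Srebro, 2016; Song et al., 2021).

Huang (2018) proposed to use subgradients alone, by combining SVRG with the randomized smoothing of Duchi et al. (2012). The motivating examples were Lasso-type ranking and metric learning, and the announced complexity has the form $O(N\log(D/\epsilon)+D/\epsilon)$. The stated constant cannot be correct. For smoothing on the ball with initial radius $d^{1/4}$ it is $D=O(d^{1/4})$, which contradicts the $\Omega(\epsilon^{-2})$ bound at $N=1$ and $d=\epsilon^{-2}$. The question behind that claim remains: for which regularizers and norms does variance reduction help, and by how much?

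For a single function, the effect of the domain has recently become clear. Bullins et al. (2026) bound the complexity through sequential fat-shattering and obtain the optimal rates on $\ell_p$-balls, including $\tilde O(1/\epsilon)$ on the $\ell_1$-ball. Loginov et al. (2026) use Steiner points to obtain rates in terms of Gaussian width. Applied to (1), these methods pay a factor $N$ at every iteration. We replace this factor by an additive term.

Our inner loop needs a regret bound that depends only on the negative parts of the instantaneous regrets. Euclidean bounds of this kind, of order $\sqrt d$, were developed for online inverse optimization (Gupta et al., 2026; Sakaue, 2026). We prove one for every geometry.

### 1.1 Notations and Assumptions

We write $r_-=\max\{-r,0\}$ and $r_+=\max\{r,0\}$. The letters $c,C$ denote positive absolute constants. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log(2dN/\epsilon)$, and $0<\epsilon\le1/2$.

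**Assumption 1.1.**

(i) The set $\mathcal X=\operatorname{dom}R$ is compact and convex, and $R$ is continuous on it.

(ii) A call at $(i,x)$ returns $f_i(x)$ and a subgradient $g_i(x)\in\partial f_i(x)\cap\mathcal G$, where $\mathcal G=-\mathcal G$ is a known compact convex set.

(iii) The problem is scaled so that $|\langle g,x\rangle|\le1$ for all $g\in\mathcal G$ and $x\in\mathcal X$.

We call $(\mathcal X,\mathcal G)$ the *geometry*. Fix a minimizer $x_*$ and put $g=\frac1N\sum_ig_i$. Let $\mathcal C_N(\epsilon)$ be the least number of calls with which a randomized algorithm guarantees expected error $\epsilon$. Let $\mathrm{err}_N(k)$ be the least worst-case expected error attainable with $kN$ calls, that is, with $k$ passes. Both refer to $R=0$ on $\mathcal X$, although our algorithms work for every $R$.

For $S\subseteq\mathcal X$, the dimension $\mathrm{sfat}_\gamma(S)$ is the largest $n$ with the following property (Rakhlin et al., 2015). There are $v_t\in\mathcal G$ and $s_t\in\mathbb R$, each depending on signs $\sigma_1,\dots,\sigma_{t-1}$, such that every $\sigma\in\{\pm1\}^n$ admits $u\in S$ with

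$$\sigma_t(\langle v_t,u\rangle-s_t)\ge\gamma\qquad(t=1,\dots,n). \tag{2}$$

The empty set has dimension $-1$. Requiring $v_t,s_t$ to be independent of the signs defines $\mathrm{fat}_\gamma(S)\le\mathrm{sfat}_\gamma(S)$. We omit $S$ when $S=\mathcal X$.

Finally, let $G=\max_{g\in\mathcal G}\|g\|_2$. The Gaussian width of the domain is $w(\mathcal X)=\mathbb E\max_{u\in\mathcal X}\langle Z,u\rangle$, where $Z\sim\mathcal N(0,I)$.

### 1.2 Our contributions

1. **An upper bound in every geometry.** Problem (1) needs $O(N\log(1/\epsilon))$ calls plus, up to logarithms, $\epsilon^{-1}(1+\sup_{\gamma\ge c\epsilon}\gamma\,\mathrm{sfat}_\gamma)$ calls (Theorem 2.5). The ambient dimension does not appear.

2. **A lower bound in every geometry.** The same expression, with $\mathrm{fat}$ in place of $\mathrm{sfat}$, limits what any algorithm can do in polylogarithmically many passes (Theorem 2.6). For symmetric domains, the best $D$ in a bound $\tilde O(N+D/\epsilon)$ is the vector balancing constant (Theorem 2.8).

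3. **Tight complexities.** For $\ell_q$-Lipschitz losses on a high-dimensional $\ell_p$-ball, with $p\le\min\{2,q\}$, we determine $\mathcal C_N(\epsilon)$ up to logarithms for every $N$ (Corollary 3.1). In the Lasso geometry, the rate sought by Huang (2018) is attained by solving polynomially many linear programs.

Section 2 gives the algorithm and the theorems, and Section 3 gives applications. All proofs are in the supplemental material.

## 2 Main Results

### 2.1 Description of the Algorithm

For nonsmooth $f_i$, the SVRG difference $g_i(x)-g_i(\tilde x)$ need not become small in norm. Convexity still bounds it on one side in the direction of the solution:

$$\langle g_i(x)-g_i(\tilde x),x-x_*\rangle\ge-\big[f_i(x_*)-f_i(\tilde x)-\langle g_i(\tilde x),x_*-\tilde x\rangle\big]. \tag{3}$$

The right side depends only on the snapshot $\tilde x$. We therefore use an inner method that pays only for negative values of the left side. Put

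$$\psi(r)=r-\tfrac14r_-=\min\{r,\tfrac54r\}.$$

**Definition 2.1.** An *$(A,\eta)$-learner* is given a continuous convex function $h$ on $\mathcal X$. In round $t$ it outputs $x_t\in\mathcal X$ and then receives $v_t\in\mathcal G$, which may depend on $x_t$. For every $T$ and every fixed $u\in\mathcal X$ with $h(u)\le\min h+2$, it guarantees

$$\mathbb E\sum_{t=1}^T\big[\psi(\langle v_t,x_t-u\rangle)+h(x_t)-h(u)\big]\le A+\eta T. \tag{4}$$

> **Algorithm 1: One-sided SVRG**
>
> Input: $\tilde x_0\in\mathcal X$, an $(A,\eta)$-learner, and $M=\max\{1,\lceil A\rceil\}$. For $s=1,2,\dots$:
>
> (a) Set $\tilde x=\tilde x_{s-1}$ and compute $\tilde g=g(\tilde x)$.
>
> (b) Restart the learner with $h=\frac12(\langle\tilde g,\cdot\rangle+R)$.
>
> (c) For $t=1,\dots,M_s=2^sM$, obtain $x_t$ from the learner, draw $i$ uniformly from $\{1,\dots,N\}$, and return $v_t=\frac12(g_i(x_t)-g_i(\tilde x))$.
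>
> (d) Choose $\tilde x_s$ uniformly from $x_1,\dots,x_{M_s}$.

The doubling of the epochs follows Allen-Zhu and Yuan (2016) and Huang (2018).

Our first learner applies randomized smoothing to a conjugate function instead of the losses. Let

$$H_t(u)=\sum_{j\le t}\psi(\langle v_j,x_j-u\rangle),\qquad u_t(Z)\in\arg\max_{u\in\mathcal X}\{a\langle Z,u\rangle+H_{t-1}(u)-t\,h(u)\}.$$

With fresh standard Gaussian vectors $Z_1,\dots,Z_m$, it outputs

$$x_t=\frac1m\sum_{j=1}^mu_t(Z_j). \tag{5}$$

Each $u_t(Z_j)$ solves an explicit convex program and costs no oracle call. The rule is an averaged perturbed leader (Kalai and Vempala, 2005), related to the functional Steiner point (Sellke, 2020).

### 2.2 Convergence Rates

Assumption 1.1 is in force throughout.

**Lemma 2.2 (Linear convergence).** Algorithm 1 satisfies
$$\mathbb EP(\tilde x_s)-P(x_*)\le4\cdot2^{-s}+3\eta.$$
For $\eta\le\epsilon/6$, it reaches expected error $\epsilon$ after $O(N\log(1/\epsilon)+(1+A)/\epsilon)$ calls.

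**Lemma 2.3 (Gaussian smoothing).** Let $0<\eta<1$, $a=40G\sqrt{\log(20/\eta)}$ and $m\ge(3G\operatorname{diam}_2(\mathcal X)/\eta)^2$. Then (5) is an $(a\,w(\mathcal X),\eta)$-learner.

Gaussian smoothing depends on a Euclidean structure. The next lemma, our main technical step, needs none. Define
$$B(\delta)=1+\sup_{\gamma\ge\delta}\gamma\,\mathrm{sfat}_\gamma .$$

**Lemma 2.4 (A learner for every geometry).** Let $\delta=2^{-J}$ for an integer $J\ge1$. There is a deterministic $(A,11\delta)$-learner with
$$A\le CJ^2B(c\delta)\log\big(B(c\delta)/\delta\big).$$

Combining Lemma 2.2 with the two learners gives the upper bounds.

**Theorem 2.5 (Gradient complexity).** Problem (1) can be solved to expected error $\epsilon$ with

$$O\left(N\log\frac1\epsilon+\frac{B(c\epsilon)}{\epsilon}\log^3\frac{B(c\epsilon)}\epsilon\right) \tag{6}$$

calls. With the learner (5), the number of calls is

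$$O\left(N\log\frac1\epsilon+\frac{1+G\,w(\mathcal X)\sqrt{\log(1/\epsilon)}}{\epsilon}\right). \tag{7}$$

The supremum over scales in (6) is necessary. To state this, put

$$E_N=\sup_{\gamma>0}\gamma\min\Big\{1,\frac{\mathrm{fat}_\gamma}N\Big\},\qquad E_N^{\rm seq}=\sup_{\gamma>0}\gamma\min\Big\{1,\frac{\mathrm{sfat}_\gamma}N\Big\}.$$

**Theorem 2.6 (Accuracy of few passes).** In every geometry and for every $N$,

$$\mathrm{err}_N(k)\le C\Big(E_N^{\rm seq}+\frac1N\Big)\qquad\text{for }k\ge C\log^3(2N),$$

$$\mathrm{err}_N(k)\ge\frac{c\,E_N}{k^3\log(2Nk)}-\frac1N\qquad\text{for every integer }k\ge1.$$

For comparison, the minimax error from $N$ stochastic subgradients lies, up to logarithms, between the same two suprema with $\sqrt{\mathrm{fat}_\gamma/N}$ and $\sqrt{\mathrm{sfat}_\gamma/N}$ (Sridharan, 2012; Rakhlin et al., 2015). Variance reduction thus removes the square root at every scale. Some additive term in the lower bound is unavoidable, since bisection converges exponentially in $k$ when $d=1$.

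We also use the classical bound for one function (Nemirovski and Yudin, 1983; Sridharan, 2012).

**Lemma 2.7.** $\mathcal C_N(\epsilon)\ge\mathcal C_1(\epsilon)\ge\frac13\mathrm{fat}_{3\epsilon}-1$.

### 2.3 Remarks

The two shattering dimensions can differ. At the rate $1/\epsilon$, this costs only logarithms of $d$. Define the *vector balancing constant*

$$\mathrm{vb}=\sup_n\ \sup_{v_1,\dots,v_n\in\mathcal G}\ \min_{\sigma\in\{\pm1\}^n}\ \max_{x\in\mathcal X}\Big\langle\sum_j\sigma_jv_j,x\Big\rangle .$$

**Theorem 2.8.** Let $\mathcal X$ and $\mathcal G$ be origin-symmetric convex bodies with $\max\langle g,x\rangle=1$.

(i) For all $N$ and $\epsilon$,
$$\mathcal C_N(\epsilon)=O\Big(N\log\frac1\epsilon+\frac{\mathrm{vb}}\epsilon\log^{5/2}(2d)\sqrt{\log(1/\epsilon)}\Big).$$

(ii) There is $\gamma\ge c/(d\log2d)$ with $\gamma\,\mathrm{fat}_\gamma\ge c\,\mathrm{vb}/\log^2(2d)$.

By Lemma 2.7, a bound $\tilde O(N+D/\epsilon)$ with $D\ge1$ therefore holds for all $N$ and $\epsilon$ exactly when $D=\tilde\Omega(\mathrm{vb})$. In particular, it holds for all $N$ as soon as it holds for $N=1$.

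Moreover, $\mathrm{fat}_\gamma\le d$. For $N\ge d$, part (i) gives error $\tilde O(\mathrm{vb}/N)$ in logarithmically many passes, while Theorem 2.6 gives
$$\mathrm{err}_N(k)+\frac1N\ge\frac{c\,\mathrm{vb}}{Nk^3\log(2Nk)\log^2(2d)} .$$
In this regime, the accuracy of few passes is determined up to logarithms and the additive $1/N$.

These results count oracle calls. The learner of Lemma 2.4 is not computationally efficient, and the learner (5) stores the vectors $v_t$ of the current epoch.

## 3 Applications

### 3.1 Two applications

The first application is Lasso-type regularization. Let $\mathcal X$ be the unit $\ell_1$-ball, and let the losses be 1-Lipschitz in $\ell_2$. Since $w(\mathcal X)\le\sqrt{2\log2d}$, the bound (7) becomes

$$O\Big(N\log\frac1\epsilon+\frac{\sqrt{\log(2d)\log(1/\epsilon)}}\epsilon\Big).$$

When $R$ is a multiple of $\|\cdot\|_1$ on $\mathcal X$, each subproblem in (5) is a linear program. Penalized Lasso and elastic net problems with nonnegative losses are covered after rescaling, because a penalty containing $\lambda\|x\|_1$ forces $\|x_*\|_1\le F(0)/\lambda$. The table omits logarithms.

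| Method | Oracle | Calls | At $\epsilon=1/N$ |
|---|---|---|---|
| Stochastic subgradient descent | subgradient | $\epsilon^{-2}$ | $N^2$ |
| Bullins et al. (2026), applied to $F$ | subgradient | $N/\epsilon$ | $N^2$ |
| Woodworth and Srebro (2016) | proximal | $N+\sqrt N/\epsilon$ | $N^{3/2}$ |
| Algorithm 1 | subgradient | $N+1/\epsilon$ | $N$ |

The second application is metric learning over the $n\times n$ matrices $X\succeq0$ with $\operatorname{tr}X\le1$. This set has dimension of order $n^2$ but width $O(\sqrt n)$. Losses that are 1-Lipschitz in the Frobenius norm therefore need $\tilde O(N+\sqrt n/\epsilon)$ calls.

### 3.2 Tight complexity on $\ell_p$-balls

**Corollary 3.1.** Let $1\le p\le2$ and $p\le q\le\infty$. Let $\mathcal X$ be the unit $\ell_p$-ball and $\mathcal G$ the unit ball dual to $\ell_q$. Define $r\in[1,2]$ by
$$\frac1r=\frac1p-\Big(\frac1q-\frac12\Big)_+ .$$
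For $\epsilon\le c$, $d\ge\epsilon^{-r}$ and every $N$,
$$\mathcal C_N(\epsilon)=\tilde\Theta\big(\min\{\epsilon^{-2},\ N+\epsilon^{-r}\}\big).$$

Here $\epsilon^{-r}$ is the complexity of a single function. Below the statistical accuracy $N^{-1/2}$, a sum of $N$ functions thus costs one pass plus the minimization of one function, up to logarithms.

## 4 Conclusion

The one-sided inequality (3) can replace smoothness in the analysis of SVRG. The resulting gain is governed by the shattering dimensions of the geometry. There is no gain on the high-dimensional Euclidean ball, and the rate improves from $\epsilon^{-2}$ to $\epsilon^{-1}$ on the $\ell_1$-ball. We have not determined the best power of $k$ in Theorem 2.6, nor whether the Lasso rate is attainable with nearly linear arithmetic per call.

# Supplemental Material

Both learners use the following consequence of $e^{0.2}\le5/4$:

$$\rho\,\psi(r)\le e^{0.1}r\qquad\text{whenever }|\log\rho|\le0.1. \tag{8}$$

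## A Proof of Lemma 2.2

Define
$$\Delta(x)=F(x_*)-F(x)-\langle g(x),x_*-x\rangle,\qquad \Gamma(x)=\langle g(x),x-x_*\rangle+R(x)-R(x_*).$$
Then $0\le\Delta\le4$ and $\Gamma(x)=P(x)-P(x_*)+\Delta(x)$.

Fix an epoch with snapshot $\tilde x$, and let
$$D_i(x)=f_i(x)-f_i(\tilde x)-\langle g_i(\tilde x),x-\tilde x\rangle\in[0,4].$$
Up to an additive constant, $2h=P-\frac1N\sum_iD_i$. Hence $h(x_*)\le\min h+2$, and (4) applies to $u=x_*$. Also $v_t\in\mathcal G$, because $\mathcal G$ is convex and symmetric.

Put $r_t=\langle v_t,x_t-x_*\rangle$. Since $2v_t\in\partial D_i(x_t)$, we have $2r_t\ge D_i(x_t)-D_i(x_*)\ge-D_i(x_*)$, which is (3). Averaging over the fresh index gives
$$\mathbb E_i(2r_t)_-\le\Delta(\tilde x),\qquad \mathbb E_i[2r_t]+2h(x_t)-2h(x_*)=\Gamma(x_t).$$
Multiplying (4) by $2/M_s$ therefore yields
$$\mathbb E\Gamma(\tilde x_s)\le\tfrac14\mathbb E\Delta(\tilde x_{s-1})+2\cdot2^{-s}+2\eta .$$
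Since $\Delta(\tilde x_0)\le4$ and $\Delta\le\Gamma$, induction gives $\mathbb E\Gamma(\tilde x_s)\le4\cdot2^{-s}+3\eta$. Epoch $s$ uses $N+2M_s$ calls, and $\lceil\log_2(8/\epsilon)\rceil$ epochs suffice. ∎

## B Proof of Lemma 2.3

Let $Z$ be a standard Gaussian vector independent of the run. Set
$$W_t=\mathbb E_Z\max_{u\in\mathcal X}\{a\langle Z,u\rangle+H_t(u)-t\,h(u)\},$$
and let $W_t'$ be the same expression with $H_{t-1}$ in place of $H_t$. Then $W_0=a\,w(\mathcal X)$ and $W_T\ge H_T(u)-Th(u)$ for every $u\in\mathcal X$.

Evaluating the objective of $W_{t-1}$ at $u_t(Z)$ gives $W_t'\le W_{t-1}-\mathbb E_Zh(u_t(Z))$. By convexity of $h$,

$$\mathbb EW_t'\le\mathbb EW_{t-1}-\mathbb Eh(x_t). \tag{9}$$

Now condition on the run up to $v=v_t$. Let $\mu=2v/a$ and $r(Z)=\langle v,x_t-u_t(Z)\rangle\in[-2,2]$. Let $u'(Z)$ attain the maximum in $W_t$, and put $r'(Z)=\langle v,x_t-u'(Z)\rangle$. Evaluating the objective of $W_t'$ at $u'(Z)$ gives $W_t-W_t'\le\mathbb E_Z\psi(r'(Z))$.

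The objective maximized by $u'(Z)$ exceeds the one maximized by $u_t(Z-\mu)$ by $2\langle v,u\rangle+\psi(\langle v,x_t-u\rangle)$. Adding the two optimality inequalities gives
$$\psi(r'(Z))-2r'(Z)\ge\psi(r(Z-\mu))-2r(Z-\mu).$$
The function $\psi(r)-2r$ is strictly decreasing, so $r'(Z)\le r(Z-\mu)$. Since $\psi$ is increasing, a change of measure gives
$$W_t-W_t'\le\mathbb E_Z[\rho\,\psi(r(Z))],\qquad\rho=\exp(-\langle\mu,Z\rangle-\|\mu\|_2^2/2).$$

Let $\mathcal E=\{|\log\rho|>0.1\}$ and $b=\|\mu\|_2\le1/(20\sqrt{\log(20/\eta)})$. The law of $\log\rho$ is $\mathcal N(-b^2/2,b^2)$, and it becomes $\mathcal N(b^2/2,b^2)$ after weighting by $\rho$. The Gaussian tail bound gives $\mathbb E_Z[\rho1_{\mathcal E}]=\Pr(\mathcal E)\le\eta/10$.

Outside $\mathcal E$ we use (8). On $\mathcal E$ we use $\rho\psi(r)\le e^{0.1}r+2\rho+3$. Thus
$$W_t-W_t'\le e^{0.1}\mathbb E_Zr(Z)+\eta/2\le e^{0.1}G\,\|x_t-\mathbb E_Zu_t(Z)\|_2+\eta/2 .$$
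The norm has expectation at most $\operatorname{diam}_2(\mathcal X)/\sqrt m$, so $\mathbb E[W_t-W_t']\le\eta$. Adding (9) and summing over $t$ proves (4). ∎

## C Proof of Lemma 2.4

The construction draws on chained exponential weights (Gaillard and Gerchinovitz, 2015), multiscale use of $\mathrm{sfat}$ (Daskalakis and Golowich, 2022), and splitting of version spaces combined with the minimax theorem (Hanneke et al., 2021). We take an infimum over all multiscale covers. A nearly optimal cover cannot be improved much by refinement, and this makes its predictions agree with an actual point of $\mathcal X$.

**Parameters.** Put
$$\delta_j=2^{-j},\qquad\lambda=200J,\qquad\tau_j=\lambda\delta_j,\qquad k_j(S)=\mathrm{sfat}_{\delta_j/4}(S).$$
These dimensions are finite by compactness.

We use the uniform convergence theorem of Alon et al. (1997). For a class of $[-1,1]$-valued functions, a sample of size polynomial in $(1+\mathrm{fat}_{c\delta})/\delta$ estimates all means within $\delta$ with probability at least $3/4$. Together with Hoeffding's inequality, it provides an integer $n$ of this size with the following property.

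> **(U)** For every finitely supported distribution $\nu$ on $\mathcal G$ and every $\bar p:\mathcal G\to[-1,1]$, there are $v_1,\dots,v_n\in\mathcal G$ whose empirical distribution reproduces, within $\delta$, the $\nu$-means of $\bar p$ and of all functions $\langle\cdot,u\rangle$ with $u\in\mathcal X$.

Set $\Lambda=\log(6n\lambda/\delta^2)$.

**The potential.** For nonempty $S\subseteq\mathcal X$ and bounded $H$, define $\Phi_J(S,H)=\sup_SH$ and

$$\Phi_{j-1}(S,H)=\inf\ \tau_j\log\sum_e\exp\Big(\Lambda k_j(S_e)+\frac{\Phi_j(S_e,H)}{\tau_j}\Big). \tag{10}$$

The infimum is over finite families of nonempty sets $S_e$ with union $S$. Each $\Phi_j$ is monotone in $S$ and in $H|_S$, and it commutes with adding a constant to $H$. Furthermore,

$$\Phi_0(S,H)\ge\sup_SH,\qquad\Phi_0(S,0)\le\Lambda\sum_{j=1}^J\tau_jk_j(\mathcal X), \tag{11}$$

where the second inequality uses the trivial covers.

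**Lemma C.1.** For each $S$ and $H$ there is a random function $p:\mathcal G\to[-1,1]$, on a finite probability space, with the following property. Take any $v_1,\dots,v_n\in\mathcal G$ and put $Q(u)=(\langle v_l,u\rangle)_{l\le n}$. Let $\phi:\mathbb R^n\to\mathbb R$ be $L$-Lipschitz in $\ell_\infty$, with $L\le2$. Then
$$\Phi_0(S,H+\phi\circ Q)\le\Phi_0(S,H)+\mathbb E\big[\rho\,\phi(p(v_1),\dots,p(v_n))\big]+L\delta+2\delta^2$$
for some random variable $\rho$ with $|\log\rho|\le L/25$.

*Proof.* **Step 1: a nearly optimal tree.** Choose nearly optimal covers in (10) at every level. This gives a finite tree of depth $J$, with a set $S_b$ at each node $b$. Define $V_b=\sup_{S_b}H$ at the leaves. At depth $j-1$, define

$$V_b=\tau_j\log\sum_{e\text{ child of }b}\exp\big(\Lambda k_j(S_e)+V_e/\tau_j\big). \tag{12}$$

Then $V_b\ge\Phi_j(S_b,H)$ at depth $j$, and we may arrange $V_{\rm root}\le\Phi_0(S,H)+\delta^2$. Descending from the root with probabilities proportional to the summands in (12) defines a distribution $\pi$ on the leaves.

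**Step 2: predictions.** For a node $e$ at depth $j\ge1$ and $v\in\mathcal G$, let $\alpha_e(v)\in[-1,1]$ be the supremum of all $\alpha$ such that
$$k_j\big(S_e\cap\{\langle v,\cdot\rangle\ge\alpha\}\big)=k_j(S_e).$$
Both sets

$$S_e\cap\{\langle v,\cdot\rangle>\alpha_e(v)+\delta_j\},\qquad S_e\cap\{\langle v,\cdot\rangle<\alpha_e(v)-\delta_j\} \tag{13}$$

have smaller $k_j$ than $S_e$. For the first set, this follows from the definition. For the second, note that $S_e\cap\{\langle v,\cdot\rangle\ge\alpha_e(v)-\delta_j/2\}$ has dimension $k_j(S_e)$. If the second set did too, we could join their shattered trees under a root with vector $v$ and threshold $\alpha_e(v)-3\delta_j/4$. This would give a deeper tree shattered by $S_e$, a contradiction.

Set $p_{\rm root}=0$. For a child $e$ of a node $b$ at depth $j-1$, let $p_e(v)$ be the projection of $\alpha_e(v)$ onto $[p_b(v)-\delta_{j-1},\,p_b(v)+\delta_{j-1}]$. All these values lie in $[-1,1]$, and every leaf $o$ below $b$ satisfies

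$$|p_o(v)-p_b(v)|\le4\delta_j. \tag{14}$$

Let $p=p_o$ with $o\sim\pi$.

**Step 3: refinement.** Fix $v_1,\dots,v_n$ and $\phi$. Write $\mathbf p_b=(p_b(v_l))_l$ and $z_o=\phi(\mathbf p_o)$. Let $V_b[z]$ be the result of (12) after each leaf value $V_o$ is increased by $z_o$. By (14), a child $e$ of a node $b$ at depth $j-1$ satisfies

$$\big|V_e[z]-V_e-\phi(\mathbf p_b)\big|\le4L\delta_j. \tag{15}$$

For $b$ at depth $j$, put $S_b'=\{u\in S_b:\|Q(u)-\mathbf p_b\|_\infty\le\delta_j\}$. Let $\beta=2ne^{1-\Lambda}$. We claim that, whenever $S_b'\ne\emptyset$,

$$\Phi_j(S_b',H+\phi\circ Q)\le V_b[z]+L\delta+\beta\sum_{i=j+1}^J\tau_i. \tag{16}$$

At a leaf this is the Lipschitz property. Suppose it holds at depth $j$, and let $b$ have depth $j-1$. For each child $e$, cover $S_b'\cap S_e$ by the central piece $S_b'\cap S_e'$ and the $2n$ outer pieces
$$S_b'\cap S_e\cap\{\pm(\langle v_l,\cdot\rangle-p_e(v_l))>\delta_j\},$$
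discarding empty pieces. The central piece is controlled by (16) and monotonicity.

Every nonempty outer piece $O$ lies in one of the sets (13). For the plus sign, a point of $O\subseteq S_b'$ shows that $p_e(v_l)<p_b(v_l)+\delta_{j-1}$, and hence $p_e(v_l)\ge\alpha_e(v_l)$. The minus sign is symmetric. Thus $k_j(O)\le k_j(S_e)-1$. Moreover, $O\subseteq S_b'$ and (15) give
$$\Phi_j(O,H+\phi\circ Q)\le V_e+\phi(\mathbf p_b)+2L\delta_j\le V_e[z]+6L\delta_j\le V_e[z]+\tau_j .$$
The outer pieces of $e$ therefore contribute at most $\beta\exp(\Lambda k_j(S_e)+V_e[z]/\tau_j)$ to the sum in (10). Summing over $e$ and using $\log(1+\beta)\le\beta$ proves (16) at $b$.

At the root, $S'_{\rm root}=S$ and $\beta\sum_i\tau_i\le\beta\lambda\le\delta^2$. Hence
$$\Phi_0(S,H+\phi\circ Q)\le V_{\rm root}[z]+L\delta+\delta^2 .$$

**Step 4: stability.** The map $z\mapsto V_{\rm root}[z]$ is convex. Its gradient is the leaf distribution $\pi[z]$ defined by the modified values. Therefore
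$$V_{\rm root}[z]\le V_{\rm root}+\sum_o\pi_o[z]\,z_o .$$
By (15), each transition probability changes by a factor between $e^{-8L/\lambda}$ and $e^{8L/\lambda}$. Thus $\rho=\pi_o[z]/\pi_o$ satisfies $|\log\rho|\le8LJ/\lambda=L/25$. Together with Step 1, this proves the lemma. ∎

**Lemma C.2.** If $S$ is compact and convex, there is $x\in S$ such that $\langle v,x\rangle\le\mathbb Ep(v)+6\delta$ for all $v\in\mathcal G$.

*Proof.* Apply Lemma C.1 with $\phi(y)=\frac\delta n\sum_ly_l$ and $L=\delta$. Its left side is at least $\Phi_0(S,H)+\min_S\phi\circ Q$. Since $|\rho-1|\le\delta$ and $|p|\le1$, division by $\delta$ gives
$$\min_{u\in S}\frac1n\sum_l\langle v_l,u\rangle\le\frac1n\sum_l\mathbb Ep(v_l)+4\delta .$$
This holds for all $v_1,\dots,v_n$. By (U), every finitely supported $\nu$ satisfies
$$\min_{u\in S}\mathbb E_{v\sim\nu}\big[\langle v,u\rangle-\mathbb Ep(v)\big]\le6\delta .$$
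The minimax theorem gives a suitable $x$ for each finite subset of $\mathcal G$. Compactness of $S$ gives one for all of $\mathcal G$. ∎

**The learner.** Let $\Theta=\{\min h+i\delta:0\le i\le2/\delta\}$ and $\mathcal X_\theta=\{u\in\mathcal X:h(u)\le\theta\}$. In round $t$, apply Lemmas C.1 and C.2 to $(\mathcal X_\theta,H_{t-1})$ for each $\theta\in\Theta$, obtaining $p^\theta$ and $x^\theta$. Output
$$x_t=\sum_\theta\omega_\theta x^\theta,\qquad\omega_\theta\propto\exp\Big(\frac{\Phi_0(\mathcal X_\theta,H_{t-1})-t\theta}\lambda\Big),\qquad\sum_\theta\omega_\theta=1 .$$

Define
$$W_t=\lambda\log\sum_\theta\exp\Big(\frac{\Phi_0(\mathcal X_\theta,H_t)-t\theta}\lambda\Big),$$
and let $W_t'$ be the same expression with $H_{t-1}$ in place of $H_t$. Convexity of log-sum-exp and of $h$ gives
$$W_t'\le W_{t-1}-\sum_\theta\omega_\theta\theta\le W_{t-1}-h(x_t).$$

Next apply Lemma C.1 with all $n$ vectors equal to $v_t$, with $\phi(y)=\psi(\langle v_t,x_t\rangle-y_1)$ and $L=5/4$. Writing $r_\theta=\langle v_t,x_t\rangle-p^\theta(v_t)$, we get
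$$\Phi_0(\mathcal X_\theta,H_t)\le\Phi_0(\mathcal X_\theta,H_{t-1})+\xi_\theta+3\delta,\qquad\xi_\theta=\mathbb E[\rho_\theta\psi(r_\theta)],$$
where $|\log\rho_\theta|\le0.05$ and $|\xi_\theta|\le3$.

Let $\omega'$ be the probability vector proportional to $\omega_\theta e^{\xi_\theta/\lambda}$. Then $|\log(\omega'_\theta/\omega_\theta)|\le6/\lambda\le0.03$. By convexity of log-sum-exp and (8),
$$W_t-W_t'\le3\delta+\sum_\theta\omega_\theta'\xi_\theta\le3\delta+e^{0.1}\sum_\theta\omega_\theta\,\mathbb Er_\theta .$$
The last sum equals $\sum_\theta\omega_\theta(\langle v_t,x^\theta\rangle-\mathbb Ep^\theta(v_t))$, which is at most $6\delta$ by Lemma C.2. Hence
$$W_t\le W_{t-1}-h(x_t)+10\delta .$$

If $h(u)\le\min h+2$, then $u\in\mathcal X_\theta$ for some $\theta\le h(u)+\delta$. By (11), $W_T\ge H_T(u)-Th(u)-T\delta$. Since $\log|\Theta|\le\Lambda$, (11) also gives
$$W_0\le\lambda\Lambda\Big(1+\sum_{j=1}^J\delta_jk_j(\mathcal X)\Big)\le CJ^2B(c\delta)\log\big(B(c\delta)/\delta\big).$$
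Summing over $t$ proves (4) with $\eta=11\delta$. ∎

## D Proof of Theorem 2.6

**Upper bound.** If $\gamma>E_N^{\rm seq}$, then $\mathrm{sfat}_\gamma<N$ and $\gamma\,\mathrm{sfat}_\gamma\le NE_N^{\rm seq}$. Take $\epsilon=C(E_N^{\rm seq}+1/N)$ with $C$ large. Then $B(c\epsilon)\le N\epsilon$, and (6) is $O(N\log^3(2N))$. If this $\epsilon$ exceeds $1/2$, the claim holds because every point has error at most $2$.

**Lower bound.** As in Woodworth and Srebro (2016), we use many independent chains. Here each link is hidden in a randomly chosen component.

Fix $\gamma\le1$ and set
$$n=\min\{\mathrm{fat}_\gamma,N\},\quad K=100k,\quad b=\lceil200K^2\log(400N^2K)\rceil,\quad m=\Big\lfloor\frac n{Kb}\Big\rfloor .$$
We prove that $\mathrm{err}_N(k)\ge\gamma m/(12N)$. Taking the supremum over $\gamma$ then gives the theorem, since $\mathrm{fat}_\gamma=0$ for $\gamma>1$. We may assume $m\ge1$.

*The instance.* Take a shattered family $(v_l,s_l)_{l\le n}$ and put $y_l(x)=(\langle v_l,x\rangle-s_l)/\gamma$. By (2), the support function of the compact convex set $y(\mathcal X)$ is at least $\|\cdot\|_1$. Hence $y(\mathcal X)\supseteq[-1,1]^n$.

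Choose disjoint blocks $I_{a,j}\subseteq\{1,\dots,n\}$ of size $b$, for $a\le m$ and $j\le K$. Draw independent uniform signs $\sigma_l$ and independent uniform indices $i_{a,j}\in\{1,\dots,N\}$. Define
$$z_{a,0}=1,\qquad z_{a,j}=\frac1b\sum_{l\in I_{a,j}}\sigma_ly_l,\qquad\ell_{a,j}=\frac12\Big(z_{a,j-1}-z_{a,j}-\frac1{4K}\Big),$$
$$f_i=\gamma\max\Big(\{(\|y\|_\infty-1)_+\}\cup\{\ell_{a,j}:i_{a,j}=i\}\Big).$$
Each $f_i$ is a nonnegative maximum of affine functions with gradients in $\mathcal G$. The oracle breaks ties in a fixed order. At a point with $y=\sigma$ all components vanish, so $\min_{\mathcal X}F=0$.

*An ideal oracle.* By averaging, it suffices to consider a deterministic algorithm making $kN$ calls. The ideal oracle keeps a counter $t_a$ for each chain, initially $0$. On a call $(i,x)$, it increases $t_a$ by one for every $a$ with $t_a<K$ and $i_{a,t_a+1}=i$. It then answers using only the links $\ell_{a,j}$ with $j\le t_a$.

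Before each call, the signs in blocks with $j>t_a$ have not been consulted. Hoeffding's inequality shows that, for each such block,

$$|z_{a,j}(x)|\le\frac{\|y(x)\|_\infty}{10K} \tag{17}$$

fails with probability at most $2\exp(-b/(200K^2))$. Call the ideal run *good* if (17) holds for all such blocks at every call and at the output. There are at most $N^2K$ conditions, so the run is good with probability at least $0.99$.

In a good run, every link with $j\ge t_a+2$ before a call satisfies
$$\ell_{a,j}(x)<\frac{\|y(x)\|_\infty-1}{10K}\le(\|y(x)\|_\infty-1)_+ .$$
The link with $j=t_a+1$ is used whenever it belongs to the queried component. Thus the ideal and real runs coincide when the ideal run is good.

*Many chains remain unfinished.* Stage $j$ of chain $a$ starts when $t_a$ becomes $j-1$. The index $i_{a,j}$ has not been consulted before then. The stage therefore ends within $N/2$ calls with probability at most $1/2$.

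If all $K$ stages end within $kN=KN/100$ calls, at least $0.98K$ of them are this short. By Markov's inequality, a given chain is finished with probability at most $0.52$.

Call a chain *clean* if none of its links shares a component with another link. This fails with probability at most $mK^2/N\le0.01$. If $U$ counts the clean unfinished chains, then $\mathbb E[U1_{\rm good}]\ge m/3$.

*The error.* Consider the output $x$ of a good run. If $\|y(x)\|_\infty\ge2$, then $F(x)\ge\gamma$. Otherwise, (17) shows that each unfinished chain has
$$\sum_{j=1}^K\ell_{a,j}(x)=\frac12\Big(\frac34-z_{a,K}(x)\Big)\ge\frac14 .$$
The links of clean chains lie in distinct components, and all components are nonnegative. In both cases $F(x)\ge\gamma U/(4N)$. Taking expectations completes the proof. ∎

## E Proofs of Lemma 2.7 and Theorem 2.8

**Lemma 2.7.** The first inequality follows by taking $N$ copies of one function. For the second, take a family of size $n\ge1$ shattered at $\gamma=3\epsilon$. Put $y_l=\langle v_l,x\rangle-s_l$ and $f=\max_l(-\sigma_ly_l)$, with random signs. Then $\min_{\mathcal X}f\le-\gamma$.

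To answer a call, scan the indices in decreasing order of $|y_l|$ and stop at the first with $-\sigma_ly_l\ge0$. This index is a maximizer. Each scan exposes at most two new signs in expectation. Treat the output as one further call. Its value is nonnegative unless all signs have been exposed. After $T$ calls, the expected error is therefore at least $\gamma(1-2(T+1)/n)$. Error $\epsilon$ forces $T+1\ge n/3$. ∎

**Theorem 2.8.** We use two results of Dadush et al. (2018), applied to $\mathcal G$ and the polar body $\mathcal X^\circ$.

- There is an invertible linear map $T$ with $\max_{g\in\mathcal G}\|Tg\|_2\cdot w(T^{-\top}\mathcal X)\le C\,\mathrm{vb}\log^{5/2}(2d)$.
- There are $n\le d$ and $v_1,\dots,v_n\in\mathcal G$ such that $Y=\{y\in\mathbb R^n:\sum_ly_lv_l\in\mathcal X^\circ\}$ satisfies $\operatorname{vol}(Y)^{-1/n}\ge c\,\mathrm{vb}/\log(2d)$.

Note that $\mathrm{vb}\ge1$. Part (i) is then (7) in the coordinates $T^{-\top}x$.

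For part (ii), the polar of $Y$ is $Y^\circ=\{(\langle v_l,x\rangle)_l:x\in\mathcal X\}\subseteq[-1,1]^n$. The inequality of Bourgain and Milman (1987) states that $(\operatorname{vol}Y\operatorname{vol}Y^\circ)^{1/n}\ge c/n$. Hence
$$\beta:=\operatorname{vol}(Y^\circ)^{1/n}\ge\frac{c\,\mathrm{vb}}{n\log(2d)} .$$
A ball of radius $t$ in the norm $\|\cdot\|_2/\sqrt n$ has volume at most $(5t)^n$. At least $2^n$ such balls of radius $t=\beta/10$ are thus needed to cover $Y^\circ$.

Mendelson and Vershynin (2003) prove that the covering number of a $[-1,1]$-valued class in this norm is at most $(2/t)^{C\,\mathrm{fat}_{ct}}$. Since $\log(2/t)=O(\log2d)$, we obtain $\mathrm{fat}_{ct}\ge cn/\log(2d)$. Take $\gamma=ct$. ∎

## F Proof of Corollary 3.1

The shattering estimates below correspond to those of Bullins et al. (2026). We include proofs for completeness.

**Upper bound.** Suppose (2) holds with depth $n$. Draw $\sigma$ uniformly, and let $u$ be the corresponding point. By Schütt (1984), the $\ell_p$-ball has an $\ell_q$-net with at most $e^{n/4}$ points and radius
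$$\varrho\le C(\log(2d)/n)^{1/p-1/q}.$$
Let $u'$ be a net point nearest to $u$. Put $\mu_t=\mathbb E[\sigma_t\mid u',\sigma_1,\dots,\sigma_{t-1}]$ and $\xi_t=\sigma_t-\mu_t$. The chain rule for mutual information and Pinsker's inequality give
$$\sum_t\mathbb E\mu_t^2\le2I(\sigma;u')\le n/2 .$$

The $\xi_t$ are martingale differences given $u'$. They satisfy $\xi_t\sigma_t\ge0$ and $\mathbb E|\xi_t|=1-\mathbb E\mu_t^2$. Let $q^*$ be the exponent dual to $q$. Then (2) yields
$$\frac{\gamma n}2\le\mathbb E\sum_t\xi_t(\langle v_t,u\rangle-s_t)=\mathbb E\Big\langle\sum_t\xi_tv_t,\,u-u'\Big\rangle\le\varrho\,\mathbb E\Big\|\sum_t\xi_tv_t\Big\|_{q^*}.$$
The standard martingale inequality in $\ell_{q^*}^d$ bounds the last expectation by $C\sqrt{\log2d}\;n^{\max\{1/2,\,1-1/q\}}$. Therefore
$$\mathrm{sfat}_\gamma\le\big(C\log^{3/2}(2d)/\gamma\big)^r .$$
Since $r\ge1$, (6) gives $\tilde O(N+\epsilon^{-r})$. Stochastic mirror descent gives $\tilde O(\epsilon^{-2})$.

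**Lower bound.** Let $n\le d$ be a power of two.

- If $q\ge2$, the first $n$ coordinate vectors are shattered with margin $n^{-1/p}=n^{-1/r}$.
- If $q\le2$, let $\mathbf h_1,\dots,\mathbf h_n$ be the rows of a Hadamard matrix. Put $v_l=n^{1/q-1}\mathbf h_l$ and $u=\gamma n^{-1/q}\sum_l\sigma_l\mathbf h_l$. Then $\langle v_l,u\rangle=\gamma\sigma_l$ and $\|u\|_p\le n^{1/p-1/2}\|u\|_2=\gamma n^{1/r}$.

In both cases, Lemma 2.7 gives $\mathcal C_N(\epsilon)=\Omega(\epsilon^{-r})$.

It remains to prove $\mathcal C_N(\epsilon)=\Omega(\min\{N,\epsilon^{-2}\})$. Put $\beta=C\max\{\epsilon,N^{-1/2}\}$ with $C$ large. If $\beta>1/2$, the claim follows from the preceding bound. Otherwise, let $f_i(x)=\sigma_ix_1$, where the independent signs all have mean $\beta$ or all have mean $-\beta$.

By Chebyshev's and Markov's inequalities, the first coordinate of an output with expected error $\epsilon$ distinguishes the two cases with probability at least $2/3$. Each call contributes $O(\beta^2)$ to the relative entropy between the transcripts. Hence $\Omega(\beta^{-2})$ calls are necessary. The larger of the two lower bounds is $\Omega(\min\{\epsilon^{-2},N+\epsilon^{-r}\})$. ∎
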